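# Estimation of dimensionality of any order in high-dimensional canonical correlation analysis under moment conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the number of nonzero canonical correlations between $p$ and $q\ (\le p)$ variables from $n$ i.i.d. observations, where $p/n\to c$, $q/n\to d$, and this number may itself be proportional to $n$. The mean and the covariance matrix are unknown, the nonzero correlations are bounded away from zero, and standardized linear combinations have bounded moments of order $4+\delta$. No normal, elliptical or independent-component structure is assumed. We construct an affine invariant criterion with one integer tuning parameter. For large values of this parameter, it is consistent whenever a fourth-moment operator of the population has spectral radius bounded below one. If the kurtosis is at most $3\kappa$ and $\kappa(c+d)<1$, this follows from an explicit inequality in $\kappa c$, $\kappa d$ and the limiting distribution of the canonical correlations. If the inequality is strictly reversed, no affine invariant estimator is consistent throughout the class, provided that the number of zero correlations is of order $n$ and the limiting distribution has no atom at one. For fixed $q$, the boundary is $c=1/\kappa$.

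*AMS 2020 Mathematics Subject Classification.* 62H20, 62H12, 60B20.

*Key words and phrases.* Canonical correlation analysis, Consistency, Contiguity, Dimensionality, Kurtosis, Nonnormality.

## §1. Introduction

The dimensionality in CCA (canonical correlation analysis) is the number $j_*$ of nonzero population canonical correlations between two vectors with $p$ and $q\le p$ components. Fujikoshi and Veitch (1979) estimated it by AIC and $C_p$, and Gunderson and Muirhead (1997) treated BIC and elliptical populations. Fujikoshi (2017) considered normal populations with $q$ fixed and $p/n\to c$. He found that AIC can be consistent for $c<0.797$, and $C_p$ for $c<1/2$. He asked what happens without normality, and what happens under the framework

$$n\to\infty,\qquad p/n\to c<\infty,\qquad q/n\to d. \tag{1.1}$$

Much is now known under (1.1) when $j_*$ is fixed. For normal populations, Bao, Hu, Pan and Zhou (2019) showed that a sample canonical correlation leaves the bulk exactly when its squared population value exceeds $\{cd/((1-c)(1-d))\}^{1/2}$. Ma and Yang (2023) extended this to linear models with independent entries; see also Bykhovskaya and Gorin (2023). Johnstone and Onatski (2020) studied the likelihood ratio below this threshold in the rank one case. Du, Hu and Lepsveridze (2026) found the rank one detection threshold for normal populations with known marginal covariance matrices. For unrestricted rank, the limiting spectral distribution was studied by Zhang (2023).

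These results on nonnormal data depend on the concentration of quadratic forms of an observation, as do recent local laws such as that of Ma and Misiakiewicz (2026). This property already fails for the multivariate $t$ distribution. Moreover, a limiting spectral distribution cannot distinguish $j_*$ from $j_*-1$.

In this paper we treat both of Fujikoshi's questions, with no restriction on the size of $j_*$. We assume bounded moments of order $4+\delta$, and that the nonzero correlations stay away from zero.

We propose a criterion that needs no knowledge of the distribution. It is consistent when a fourth-moment operator has spectral radius below one (Theorem 3.1). For kurtosis at most $3\kappa$ and $\kappa(c+d)<1$, this holds when an explicit index $\Lambda_*$ exceeds one (Theorem 3.2). Under mild nondegeneracy conditions, no affine invariant estimator is consistent over the class when $\Lambda_*<1$ (Theorem 3.3).

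The index depends on $n$ and $\kappa$ only through $n/\kappa$. Thus the kurtosis correction of Muirhead and Waternaux (1980), derived for elliptical laws in fixed dimension, gives the boundary in a much wider setting. A new statistic is needed, since no change of penalty repairs AIC, BIC or $C_p$ when $d>0$ and $c+d<1$ (Theorem 3.4).

Section 2 defines the criterion, and Section 3 states its properties. Section 4 gives numerical values of the boundary, and Section 5 discusses what remains open. All proofs are in the Appendix.

## §2. The criterion for estimation of dimensionality

Let $z_i=(x_i',y_i')'$, $i=1,\dots,n$, be independent copies of $z=(x',y')'$, with $x:p\times1$ and $y:q\times1$. The mean is $\mu$, and the covariance matrix $\Sigma$ has nonsingular diagonal blocks $\Sigma_{11}$ and $\Sigma_{22}$. The population and sample canonical correlations are $\rho_1\ge\dots\ge\rho_q$ and $r_1\ge\dots\ge r_q$. An estimator is *affine invariant* if it is unchanged by separate nonsingular affine transformations of $x$ and of $y$.

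For a symmetric $2\times2$ matrix $\Theta$ and $0<w<1$, put

$$U=\begin{pmatrix}(1,x')'&0\\0&(1,y')'\end{pmatrix},\qquad \Pi(\Theta)=\mathbb E(U\Theta U'),\qquad K=K_w=\begin{pmatrix}\sqrt w&-1\\-1&\sqrt w\end{pmatrix}.$$

Let $n_-$ denote the number of negative eigenvalues. Then

$$n_-(\Pi(K))=1+\#\{i:\rho_i^2>w\}, \tag{2.1}$$

where the term $1$ comes from the two constants. For symmetric $2\times2$ matrices $B_i$, let

$$L(U,B)=\begin{pmatrix}O&(U_1,\dots,U_n)\\(U_1,\dots,U_n)'&\mathrm{diag}(B_1,\dots,B_n)\end{pmatrix}.$$

Let $Q_i(\Theta)$ be the estimate of $n^{-1}U_i'\Pi(\Theta)^{-1}U_i$ defined below, and let $M_n=\log\log n$. Our sample version of the count in (2.1) is

$$\hat j(w)=n_-(L(U,\hat B))-n-1,\qquad \hat B_i=Q_i(K)-\max\{1,\operatorname{tr}Q_i(I)/M_n\}K^{-1}. \tag{2.2}$$

If all the $B_i$ were equal, $n_-(L(U,B))$ would depend on the data only through the $r_i$. In (2.2), each observation has its own matrix weight. Related devices are the leverage correction of inversion bias (Niu, Liao, Ling and Mahoney (2025)) and the count of negative eigenvalues of a Bethe Hessian (Saade, Krzakala and Zdeborová (2014)).

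**Preliminary estimates.** Divide the sample into $J_n=\lfloor\log n\rfloor$ consecutive blocks of nearly equal size, and let $k_n=\lfloor\sqrt{\log n}\rfloor$. Reserve $O(k_n)$ cyclically consecutive blocks. Let $A=n^{-1}\sum U_iU_i'$, summed over the other blocks. Let $\hat\Pi_1,\dots,\hat\Pi_{2k_n}$ be the averages of $U_i\Theta U_i'$ over $2k_n$ different reserved blocks. Starting from $X_0=O$, put

$$X_s=X_{s-1}+M_n^{-1}A^{-1}\hat\Pi_{2s-1}A^{-1}(I-\hat\Pi_{2s}X_{s-1}), \tag{2.3}$$

and let $X(\Theta)$ be the symmetric part of $X_{k_n}$. Polynomial estimates of an inverse covariance matrix were used by Kong and Valiant (2018). For observation $i$, reserve its own block and the next $2k_n$ blocks, use the latter in (2.3), and set $Q_i(\Theta)=n^{-1}U_i'X(\Theta)U_i$.

**Choice of $w$.** With $G=\Pi(K)^{-1}$, define linear maps on symmetric matrices by

$$\mathcal S(Y)=n^{-1}\mathbb E(UKU'\,Y\,UKU'),\qquad \mathcal T_w(Y)=G\,\mathcal S(Y)\,G. \tag{2.4}$$

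Let $\varrho_n(w)$ be the spectral radius of $\mathcal T_w$. For a fixed integer $m\ge2$, put

$$\chi(w)=n^{-1}\operatorname{tr}\{\Pi(I)\,\mathcal T_w^m(\Pi(I)^{-1})\}.$$

This expression contains $2m+1$ inverses and $m+1$ other expectations. Replace each inverse by an estimate $X(\Theta)$, and each of the other expectations by a block average. Use disjoint reserved blocks for all of these, and one common $A$. Call the result $\hat\chi(w)$.

Let $\hat w$ be the smallest $w\in\{1/m,\dots,(m-1)/m\}$ with $\hat\chi(w)\le m^{-2}$. Our estimator is

$$\hat j_m=\hat j(\hat w).$$

We put $\hat j_m=0$ if there is no such $w$ or if some $A$ is singular. The estimator is affine invariant and can be computed in polynomial time.

## §3. High-dimensional properties

The distribution of $z$ and the dimensionality $j_*$ may depend on $n$. An estimator $\hat j$ is *consistent* if $\Pr(\hat j=j_*)\to1$. We use the following assumptions, whose constants do not depend on $n$.

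**B1** (Framework). Condition (1.1) holds.

**B2** (Moments). For some $\delta>0$ and all $u$, $\ \mathbb E|u'(z-\mu)|^{4+\delta}\le C_0(u'\Sigma u)^{2+\delta/2}$.

**B3** (Smallest correlation). $\liminf\rho_{j_*}^2\ge\theta$, where $0<\theta\le1$ and $\rho_0=1$.

**B4** (Kurtosis). For some $\kappa\ge1$ and all positive semidefinite $Y$,
$$\mathbb E\{(z-\mu)'Y(z-\mu)\}^2\le\kappa(\operatorname{tr}Y\Sigma)^2+C_0\operatorname{tr}(Y\Sigma Y\Sigma).$$

**B5** (Limit distribution). The measure $(\kappa/n)\sum_{i\le j_*}\delta_{\rho_i^2}$ converges weakly to a measure $\nu$.

If every $u'z$ has kurtosis at most $3\kappa$, then B4 holds with $C_0=2\kappa$. To see this, average the kurtosis inequality over $u\sim\mathrm N(0,Y)$. Linear transforms of independent standardized variables with bounded moments of order $4+\delta$ satisfy B2, and B4 with $\kappa=1$.

**Theorem 3.1.** *Suppose that* B1–B3 *hold and that $\limsup\varrho_n(w_0)<1$ for some $w_0\in(0,\theta)$. Then $\hat j(w_0)$ is consistent, and $\hat j_m$ is consistent for every sufficiently large fixed $m$.*

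To make the condition explicit, put $a=\kappa c$ and $b=\kappa d$. For $0<w<\theta$, let

$$h(w)=\frac1{1-w}-\int\frac{y}{y-w}\,\nu(dy),\qquad \Lambda(w)=wh'(w)\Big\{\frac1{h(w)-1+a}+\frac1{h(w)-1+b}-\frac2{h(w)}\Big\}. \tag{3.1}$$

The denominators are positive when $h'(w)>0$; see (6.8). We put $\Lambda(w)=0$ when $h'(w)\le0$, and define $\Lambda_*=\sup_{0<w<\theta}\Lambda(w)$.

**Theorem 3.2.** *Suppose that* B1–B5 *hold and $a+b<1$. Then $\Lambda(w)>1$ implies $\limsup\varrho_n(w)<1$. In particular, if $\Lambda_*>1$, then $\hat j_m$ is consistent for every sufficiently large fixed $m$.*

For the converse, let $z^\circ$ be a centered normal vector with canonical correlations $\rho_i$ and $j_*\ge1$. Let $\xi$ be independent of $z^\circ$, with $\Pr(\xi=1)=1/\kappa=1-\Pr(\xi=0)$. Let $P_n$ be the law of $\sqrt\kappa\,\xi z^\circ$, and let $P_n'$ be the same law with $\rho_{j_*}$ replaced by $0$. Both laws have kurtosis $3\kappa$ and satisfy B2 and B4.

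**Theorem 3.3.** *Suppose that* B1 *and one of the following conditions hold.*

1. B5 *holds, $a+b<1$, $\nu([0,1])<b$, $\nu(\{1\})=0$, $\rho_{j_*}^2\to\theta\in(0,1)$, and $\Lambda_*<1$.*
2. *$a>1$.*

*Then every affine invariant estimator that is consistent under $P_n$ selects the wrong value $j_*$ with probability tending to one under $P_n'$.*

Two special cases are simple.

- If $d=0$, and in particular if $q$ is fixed, then $\Lambda(w)>1$ for all $w$ as soon as $a<1$. The boundary is therefore $c=1/\kappa$, for every $\theta>0$.
- If $j_*=o(n)$, then $\nu=0$, and $\Lambda_*>1$ means
$$\theta>\frac{\kappa\sqrt{cd}}{\sqrt{(1-\kappa c)(1-\kappa d)}}. \tag{3.2}$$

The last result applies to AIC, BIC and $C_p$, with any nonrandom penalty.

**Theorem 3.4.** *Suppose that* B1 *holds with $d>0$ and $c+d<1$. Let $\hat j$ minimize $\sum_{i>j}f_n(r_i^2)+\pi_n(j)$, where $f_n$ and $\pi_n$ are nonrandom and $f_n$ is strictly increasing. Suppose that $\hat j$ is consistent for a normal population with $j_*=1$ and fixed $\rho_1<1$. Then it is not consistent for a certain sequence of elliptical populations with $j_*=0$, which satisfies* B2 *and has kurtosis tending to $3$.*

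## §4. Numerical illustration

Let $c=d=0.1$, and let all nonzero $\rho_i^2$ equal $\theta$. Table 1 gives the value of $\theta$ at which $\Lambda_*$ passes through one. The entries are evaluations of (3.1), not simulation results.

**Table 1.** Approximate boundary for the squared canonical correlations

| $\lim j_*/q$ | $\kappa=1$ | $\kappa=2$ | $\kappa=3$ |
|---|---|---|---|
| $0$ | 0.111 | 0.250 | 0.429 |
| $1/2$ | 0.265 | 0.475 | 0.642 |

The upper left entry is the threshold of Bao et al. (2019). The values $\kappa=2$ and $\kappa=3$ are those of the multivariate $t$ distributions with 6 and 5 degrees of freedom. In this example, doubling the kurtosis and making half of the correlations nonzero each more than double the boundary.

## §5. Concluding remarks

Under moment conditions, the dimensionality can be recovered exactly even when $p$, $q$ and $j_*$ are all proportional to $n$. Under a kurtosis bound and the conditions of Theorem 3.3, the criterion reaches the boundary for affine invariant estimators without knowing that bound.

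The lower bound concerns affine invariant estimators only, and the case $\Lambda_*=1$ is not settled. The boundary refers to the worst population in the class; we do not claim that the condition of Theorem 3.1 is necessary for each single population. The constants $M_n$, $J_n$ and $k_n$ were chosen to make the proofs short. Their choice in finite samples, and that of $m$, needs further study.

## §6. Appendix: The proofs of Theorems 3.1–3.4

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. The symbols $C$ and $c_0$ denote positive constants not depending on $n$. Auxiliary letters are local to each proof. We may take $\delta\le1$, and we put $r=2+\delta/2$.

By invariance, assume that $\mu=0$, $\Sigma_{11}=I$ and $\Sigma_{22}=I$. Then $\Pi(I)=I$, and $G$ is bounded for fixed $w<\theta$. By B2, the singular value decomposition and the Cauchy–Schwarz inequality,

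$$\|U'YU\|_{L^r}\le C\|Y\|_1,\qquad \|\mathcal S(Y)\|\le Cn^{-1}\|U'YU\|_{L^2}\le Cn^{-1}\|Y\|_1. \tag{6.1}$$

We call the unit vectors along the two columns of $U$, and along their sum, the *directions* of $U$. For symmetric $Y$, we have $\|U'YU\|\le C\|U\|_F^2\max|u'Yu|$, where $u$ runs over these directions.

A bounded, positivity preserving map $\mathcal T$ is called *stable* if $\|\mathcal T^j(I)\|\le C\varrho^j$ for all $j$ and all large $n$, with a fixed $\varrho<1$. Since $\|\mathcal T^j\|=\|\mathcal T^j(I)\|$, it suffices that $\|\mathcal T^j(I)\|\le1/2$ for one fixed $j$. Stability is preserved by small perturbations of the map.

**Lemma 6.1.** *If $w<\theta$ and $\limsup\varrho_n(w)<1$, then $\mathcal T_w$ is stable.*

*Proof.* Give the symmetric matrices the Frobenius inner product. By (6.1), the squared Hilbert–Schmidt norm of $\mathcal T_w$ is at most $Cn^{-2}\mathbb E\|U_1'U_2\|_F^4\le C$. For an operator $T$ with eigenvalues $\lambda_j$, Carleman's inequality (Dunford and Schwartz (1963, §XI.6)) states that
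$$\prod_j|(1-\lambda_j)e^{\lambda_j}|\;\|(I-T)^{-1}\|\le\exp\{(1+\|T\|_{HS}^2)/2\}.$$
Since $\sum|\lambda_j|^2\le\|T\|_{HS}^2$, the operator $(I-t\mathcal T_w)^{-1}$ is uniformly bounded on a disc $|t|\le1/\varrho$ with $\varrho<1$. Cauchy's estimate gives $\|\mathcal T_w^j(I)\|_F\le C\varrho^j\sqrt n$. Now apply (6.1). ∎

The next lemma is the main step. It adds the observations one at a time, in such a way that an inverse matrix is almost a martingale. A continuous analogue for Wigner matrices is the method of characteristics; see von Soosten and Warzel (2019).

**Lemma 6.2.** *Let $(V_i,K_i)$, $i\le n$, be i.i.d. Suppose that $V_i$ has the size of $U$, satisfies the first inequality in* (6.1), *and has $\|V_i\|_F^2\le CM_nn$ and $\mathbb EV_iV_i'\succeq I/2$. Suppose that $K_i$ is symmetric and bounded, with $\det K_i<0$. Put*
$$P=\mathbb EV_1K_1V_1',\qquad \mathcal S_0(Y)=n^{-1}\mathbb E(V_1K_1V_1'YV_1K_1V_1').$$
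*Assume that $G_0=P^{-1}$ is bounded and that $\mathcal T_0(Y)=G_0\mathcal S_0(Y)G_0$ is stable. Then there is $\alpha>0$ such that, with probability tending to one, there are symmetric $B_i$ with*
$$\max_i\|B_i-n^{-1}V_i'G_0V_i+K_i^{-1}\|\le CM_nn^{-\alpha},\qquad n_-(L(V,B))=n+n_-(P).$$
*Moreover, $\operatorname{tr}(\sum V_iV_i')^{-1}=O_p(1)$.*

*Proof. Step 1: the recursion.* Fix $\alpha\le1/24$, small in terms of $\delta$, and define
$$H_k=(I-G_{k-1}P/n)^{-1}G_{k-1},\qquad B_k=n^{-1}V_k'H_kV_k-K_k^{-1},\qquad G_k=H_k-n^{-1}H_kV_kK_kV_k'H_k.$$
Put $\Phi_t(Y)=\sum_jt^j\mathcal T_0^j(G_0YG_0)$. On $[0,1]$, these maps and their first two derivatives are bounded, and $\partial_t\Phi_t=\Phi_t\mathcal S_0\Phi_t$. Choose a constant $C_1\ge1+2\|\Phi_1(I)\|\,\mathbb E\|V_1\|_F^2/n$. Let $\tau$ be the first $k\le n$ at which one of
$$\text{(i) }\|H_kV_k\|_F^2\le n^{1+\alpha},\qquad\text{(ii) }\operatorname{tr}G_k^2\le C_1n,\qquad\text{(iii) }\operatorname{tr}G_k^4\le n^{4/3}$$
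fails, and let $\tau=n+1$ if there is none. We consider only $k\le\min(\tau,n)$. Then $\|G_{k-1}\|\le n^{1/3}$, and $H_k$ is well defined.

Let $L_k$ be the symmetric matrix with upper left block $(1-k/n)P$, upper right block $n^{-1/2}(V_1,\dots,V_k)$, and lower right block $\mathrm{diag}(B_1,\dots,B_k)$. We claim that $L_k^{-1}$ has upper left block $G_k$ and that $n_-(L_k)=n_-(P)+k$.

Subtracting $tP/n$, $0\le t\le1$, from the upper left block of $L_{k-1}$ multiplies the determinant by $\det(I-tG_{k-1}P/n)\ne0$. So the inertia is unchanged, and at $t=1$ the block $G_{k-1}$ has become $H_k$. Adding the new border gives the Schur complement $-K_k^{-1}$, which has one negative eigenvalue, and turns $H_k$ into $G_k$. This proves the claim by induction. Since $L_n$ is congruent to $L(V,B)$, the inertia formula follows once $\Pr(\tau\le n)\to0$.

With $Z_k=V_kK_kV_k'-P$, direct calculation gives
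$$\Delta_k:=G_k-G_{k-1}=-n^{-1}H_k(Z_k+PG_{k-1}P/n)H_k. \tag{6.2}$$
Under (i), $\|\Delta_k\|_F\le Cn^\alpha$. Conditional moments below are taken given the first $k-1$ pairs.

*Step 2: a fixed direction.* Fix a unit vector $u$. Put $g_k=G_ku$ and $\zeta_k=|\Delta_ku|/|g_{k-1}|$, with $0/0=0$. Then
$$\zeta_k\le Cn^{-1}\|H_kV_k\|_F\,\xi_k+Cn^{-2/3},\qquad \xi_k=|V_k'H_ku|/|g_{k-1}|.$$
The variable $\xi_k$ has a bounded conditional moment of order $2r$. Hence the conditional $r$th moment of $\zeta_k$ is $O(n^{-r/2})$.

Let $\sigma(u)$ be the first $k$ with $\zeta_k>n^{-\alpha}$. If (i) holds and $\xi_k\le n^{1/2-2\alpha}$, then $\zeta_k\le n^{-\alpha}$. As $r>2$, Markov's inequality gives, uniformly in $u$,
$$\Pr(\sigma(u)<\tau)=o(1/n). \tag{6.3}$$

Let $\bar g_k=g_{\min(k,\tau,\sigma(u)-1)}$, and let $Y$ be nonrandom and symmetric with $\|Y\|\le1$. For $k\le\min(\tau,\sigma(u))$, the increment of $\bar g_k'Y\bar g_k$ is
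$$\{2g_{k-1}'Y\Delta_ku+u'\Delta_kY\Delta_ku\}\,1\{\zeta_k\le n^{-\alpha}\}.$$
By the bound on the $r$th moment of $\zeta_k$, removing the indicator changes the conditional mean by $o(1/n)|g_{k-1}|^2$. By (6.2), the conditional mean is therefore
$$n^{-1}\{g_{k-1}'\mathcal S_0(G_{k-1}YG_{k-1})g_{k-1}+o(1)|g_{k-1}|^2\}. \tag{6.4}$$
The conditional second moment is at most $C(n^{-4/3}+n^{-1-2\alpha})|g_{k-1}|^4$.

Take $Y=I$. The relative increments of $|\bar g_k|^2$ are then bounded, with conditional mean and second moment $O(1/n)$. For each fixed $s$, the process $(1+C_s/n)^{-k}|\bar g_k|^{2s}$ is thus a supermartingale for a suitable $C_s$. Hence every moment of $\max_k|\bar g_k|$ is bounded.

Next, stop $u'G_ku$ when $|g_k|^2$ exceeds $n^{\alpha/2}$. By (6.2), its total drift is $O(n^{\alpha/2-2/3})$. By Burkholder's inequality, its martingale part has $L^r$ norm $O(n^{\alpha/2-1/2})$. Together with (6.3), this shows that, outside an event of probability $o(1/n)$,
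$$|G_ku|^2\le n^{\alpha/2}\quad\text{and}\quad|u'(G_k-G_0)u|\le n^{-\alpha}\qquad\text{for all }k<\tau.$$

*Step 3: condition (i).* The matrix $V_i$ is independent of $G_{i-1}$ and of the event $\{i\le\tau\}$. Apply the last display, with $k=i-1$, to the directions of $V_i$, and sum the exceptional probabilities over $i$. With probability tending to one, (i) holds and $B_i$ satisfies the stated bound for all $i\le\min(\tau,n)$.

*Step 4: condition (ii).* Put $E_k(Y)=G_kYG_k-\Phi_{k/n}(Y)$ and
$$e_k=\sup_{|u|=1,\ \|Y\|\le1}\Big\|\max_{j\le k,\ j<\min(\tau,\sigma(u))}|u'E_j(Y)u|\Big\|_{L^2}.$$
By (6.4), the equation for $\Phi_t$ and Doob's inequality,
$$u'E_j(Y)u=\frac1n\sum_{i<j}\big\{g_i'\mathcal S_0(E_i(Y))g_i+u'E_i(\mathcal S_0\Phi_{i/n}(Y))u\big\}+\text{remainder},$$
where the maximum of the remainder is $o(1)$ in $L^2$. The second term in braces has $L^2$ norm at most $Ce_i$.

For the first term, note that $\|\mathcal S_0(E_i(Y))\|\le C$ by (ii), and that $|g_i|^2\le C+|u'E_i(I)u|$. So this term is at most $C\|\mathcal S_0(E_i(Y))\|+C|u'E_i(I)u|$ in absolute value.

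Bound $\|\mathcal S_0(E_i(Y))\|$ as in (6.1), using an independent copy $V$ of $V_1$. On $\{i<\tau\}$, the matrix $n^{-1}V'E_i(Y)V$ is bounded in $L^r$. By (6.3) and Hölder's inequality, the event that $\sigma(u)<\tau$ for a direction $u$ of $V$ contributes $o(1)$ to its $L^2$ norm. The complementary event contributes at most $Ce_i$. Hence
$$e_k\le o(1)+\frac Cn\sum_{i<k}e_i,$$
and $e_n=o(1)$ by Gronwall's inequality.

We have $\operatorname{tr}G_k^2\le2\mathbb E_V\|G_kV\|_F^2$. The same splitting now gives $\max_{k<\tau}\operatorname{tr}G_k^2\le(C_1-1)n+o_p(n)$. Under (i), one further step changes $\operatorname{tr}G_k^2$ by $o(n)$. So the probability that (ii) fails at $\tau$ tends to zero.

*Step 5: condition (iii).* Put $W_k=\operatorname{tr}G_k^4$ and $l_k=4\operatorname{tr}G_{k-1}^3\Delta_k$. Then
$$W_k\le W_{k-1}+l_k+C\|G_{k-1}\Delta_k\|_F^2+C\|\Delta_k\|_F^4.$$
By (6.1) and (6.2), the conditional means of $l_k$ and $\|G_{k-1}\Delta_k\|_F^2$ are $O(W_{k-1}/n)$. The conditional second moment of $l_k$ is at most $Cn^{-2}\|H_kG_{k-1}^3H_k\|_1^2\le Cn^{4/3}$.

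Stop $W_k$ at $\tau$, and replace it by zero if (i) fails there. The resulting process $\bar W_k$ satisfies
$$\mathbb E\bar W_k\le(1+C/n)\mathbb E\bar W_{k-1}+Cn^{4\alpha}+\mathbb E|l_k|1\{\tau=k\}.$$
By the Cauchy–Schwarz inequality, the last terms sum to $O(n^{7/6})$. Hence $\mathbb E\bar W_n=O(n^{7/6})=o(n^{4/3})$. With Steps 3 and 4, this proves $\Pr(\tau\le n)\to0$.

*Step 6: the last assertion.* The upper right block $R_k$ of $L_k^{-1}$ satisfies
$$R_k=\big(N_kR_{k-1},\ n^{-1/2}H_kV_kK_k\big),\qquad N_k=(I-H_kV_kK_kV_k'/n)(I+H_kP/n).$$
The conditional mean of $N_k$ is $I+O(n^{-4/3})$. For any vector $v$, the total conditional variance of $N_kv$ is at most $C|v|^2/n$. Hence $\mathbb E\|R_{\min(\tau,n)}\|_F^2\le Cn$. Finally, $R_n$ is a left inverse of $n^{-1/2}(V_1,\dots,V_n)'$, so $\operatorname{tr}(\sum V_iV_i')^{-1}\le\|R_n\|_F^2/n$. ∎

We shall apply the lemma to
$$V_i=U_i/\sqrt{s_i},\qquad s_i=\max\{1,\|U_i\|_F^2/(M_nn)\}.$$
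By (6.1), $\Pr(s_i>1)\le CM_n^{-r}$. Hölder's inequality then gives
$$\|\mathbb EV_i\Theta V_i'-\Pi(\Theta)\|\le CM_n^{-1-\delta/2}. \tag{6.5}$$
Similarly, $\|\mathcal T_0-\mathcal T_w\|\to0$ if $K_i=K+o(1)$ uniformly. The hypotheses of Lemma 6.2 therefore hold for such $K_i$ whenever $w<\theta$ and $\mathcal T_w$ is stable.

**Lemma 6.3.** *Suppose that $\mathcal T_{w_0}$ is stable for some $w_0<\theta$, and fix $w<\theta$. Then $\hat\chi(w)-\chi(w)\to0$ in probability. Further, with probability tending to one,*
$$\|Q_i(\Theta)-n^{-1}U_i'\Pi(\Theta)^{-1}U_i\|\le(\log n)^{-1/5}\|U_i\|_F^2/n\qquad(i\le n,\ \Theta=I,K). \tag{6.6}$$

*Proof. Step 1: the matrices $A$.* We show that $\max\|A^{-1}\|=O_p(1)$. Fix a small $\gamma>0$. The observations entering each $A$ include one of a bounded number of fixed sets of $\lfloor(1-\gamma)n\rfloor$ observations. So it suffices to treat one such set.

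Stability persists when $n$ is replaced by $(1-2\gamma)n$. By Lemma 6.2, the sum of $U_iU_i'$ over that many observations has an inverse with trace at most $\varphi$. The probability of this is arbitrarily close to one when the constant $\varphi$ is large.

To each diagonal block we add the remaining observations by the barrier method of Batson, Spielman and Srivastava (2012) and Srivastava and Vershynin (2013). Suppose that $R=(S-lI)^{-1}\succ0$ and $\operatorname{tr}R\le\varphi$. For the next isotropic vector $v$, put
$$\epsilon=\min\Big\{\frac1{2\varphi},\ \frac{v'R^2v}{2(1+2v'Rv)\operatorname{tr}R^2}\Big\}.$$
Since $R\preceq(S-(l+\epsilon)I)^{-1}\preceq2R$, the Sherman–Morrison formula gives $\operatorname{tr}(S+vv'-(l+\epsilon)I)^{-1}\le\varphi$. The Paley–Zygmund and Markov inequalities bound the conditional mean of $\epsilon$ from below. Starting from $l=0$, Azuma's inequality shows that $l$ reaches $c_0n$ with probability tending to one. We may therefore work on the event $\|A^{-1}\|\le C$.

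*Step 2: bias and fluctuation.* Write $\Pi=\Pi(\Theta)$, $\tilde\Pi=A^{-1/2}\Pi A^{-1/2}$, $X=X(\Theta)$ and $\bar X=\mathbb E(X\mid A)$. From (2.3),
$$\Pi^{-1}-\bar X=\Pi^{-1}A^{1/2}\,\tilde\Pi(I-\tilde\Pi^2/M_n)^{k_n}A^{1/2}\Pi^{-1}.$$
Hence $\pm(\Pi^{-1}-\bar X)\preceq(M_n/k_n)^{1/2}\Pi^{-1}A\Pi^{-1}$. For a fixed unit vector $u$, we have $u'Au\le2$ outside probability $O(n^{-r/2})$. Also $\mathbb E\|A\|_F^2\le Cn$, so $\|\Pi^{-1}-\bar X\|_F=o_p(\sqrt n)$.

For unit vectors $u,v$, the Marcinkiewicz–Zygmund inequality gives
$$\|u'(\hat\Pi_s-\Pi)v\|_{L^r}\le C(J_n/n)^{1/2},\qquad \|\hat\Pi_sv\|_{L^r}\le CJ_n^{1/2}.$$
Expand $X_{k_n}$ into at most $2^{k_n}$ products, and replace the independent factors $\hat\Pi_s$ by $\Pi$ from left to right. Conditionally on $A$, this yields
$$\|u'(X-\bar X)v\|_{L^r}\le(CJ_n)^{Ck_n}n^{-1/2}=n^{-1/2+o(1)}. \tag{6.7}$$
The matrix $U_i$ is independent of the $X$ used for it. Apply these bounds to its directions. Since $r>2$, a union bound over $i$ proves (6.6).

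*Step 3: the statistic $\hat\chi$.* By (6.7), each of the $2m+1$ matrices $X$ in $\hat\chi$ has Frobenius norm $O_p(n^{1/2+o(1)})$. Condition on these matrices. Then $\hat\chi$ is an average, over one observation $U_{(s)}$ from each of $m+1$ blocks, of a function bounded by
$$Cf(U_{(1)})\prod_{s=1}^m\psi_s(U_{(s)},U_{(s+1)}).$$
Here $f(U)=\|U'X(I)U\|/n$ and $\psi_s(U,\tilde U)=\|U'X\tilde U\|\,\|U'X^*\tilde U\|/n$, where $X$ and $X^*$ are the two estimates of $G$ used at stage $s$. By (6.1),
$$\|f\|_{L^r}\le C\|X(I)\|_F/\sqrt n,\qquad\|\psi_s\|_{L^r}\le C\|X\|_F\|X^*\|_F/n.$$

Replace the block averages by expectations, one at a time. Given the other blocks, each difference is a centered average of i.i.d. variables. Before centering, each variable is bounded by a product of two functions, obtained by averaging the two sides of the chain. By repeated use of the Cauchy–Schwarz inequality, both functions have $L^r$ norm $O_p(n^{o(1)})$. The von Bahr–Esseen inequality with exponent $r/2>1$ shows that each difference is $o_p(1)$.

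The resulting expectation is multilinear in the matrices $X$, and is bounded by $C\prod(\|X\|_F/\sqrt n)$. As a function of one $X$, it equals $\operatorname{tr}XY$. Here $Y$ is conditionally independent of $X$ given $A$, and $\|Y\|_1\le C\sqrt n\|Y\|_F=O_p(n^{o(1)})$. By (6.7), each $X$ may be replaced by $\bar X$. Each $\bar X$ may then be replaced by $\Pi^{-1}$. The total error is $o_p(1)$. ∎

### The proof of Theorem 3.1

Let $w<\theta$ be such that $\mathcal T_w$ is stable. We first prove that $\hat j(w)$ is consistent. The weights $\hat B_i$ depend on the whole sample, so we enclose them between two systems of weights given by Lemma 6.2.

The matrix $Y=\sum_j\mathcal T_w^j(I)$ is bounded, and $Y-\mathcal T_w(Y)=I$. For a small constant $\gamma>0$, put
$$\epsilon=M_n^{-1-\delta/4},\qquad\Psi_i=n^{-1}V_i'YV_i+\gamma I,\qquad K_i^\pm=(K^{-1}\mp\epsilon\Psi_i)^{-1}.$$
Note that $\epsilon\|\Psi_i\|=o(1)$ uniformly. By (6.5), the corresponding matrices $P$ are
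$$P^\pm=\Pi(K)\pm\epsilon W+o(\epsilon),\qquad W=\mathbb EV_1K\Psi_1KV_1'\preceq\mathcal S(Y)+C\gamma I.$$
Thus $(P^\pm)^{-1}=G\mp\epsilon GWG+o(\epsilon)$, and $n_-(P^\pm)=j_*+1$ by (2.1).

Lemma 6.2 provides $B_i^\pm$ with $n_-(L(V,B^\pm))=n+j_*+1$. Put $B_i^0=n^{-1}V_i'GV_i-K^{-1}$. Since $Y-GWG\succeq I/2$ for small $\gamma$,
$$\pm(B_i^\pm-B_i^0)=\frac\epsilon nV_i'\{Y-GWG+o(1)\}V_i+\epsilon\gamma I+O(M_nn^{-\alpha})\succeq\frac{\epsilon\gamma}2I.$$
By (6.6), $\|\hat B_i/s_i-B_i^0\|\le CM_n(\log n)^{-1/5}=o(\epsilon)$. With probability tending to one, therefore, $B_i^-\preceq\hat B_i/s_i\preceq B_i^+$ for all $i$.

The matrix $L(U,\hat B)$ is congruent to $L(V,\hat B/s)$, and $n_-$ is monotone in the positive semidefinite order. Hence $\hat j(w)=j_*$. By Lemma 6.1, this applies to $w_0$.

Now consider $\hat w$. The maps $\mathcal T_w$ are uniformly stable for $w$ near $w_0$. For large $m$, some grid point $w\le w_0$ thus has $\chi(w)\le m^{-2}/2$. By Lemma 6.3, with probability tending to one, $\hat w\le w_0$ and $\chi(\hat w)\le2m^{-2}$.

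At any grid point with these two properties, $\|G\|^2\le Cm$. So (6.1) gives
$$\|\mathcal T_w^{m+1}(I)\|\le Cm\chi(w)\le2C/m,$$
with $C$ independent of $m$. This is at most $1/2$ for large $m$. The first part of the proof applies to each of these finitely many grid points, along those $n$ for which the two properties hold. ∎

### The proof of Theorem 3.2

*Step 1: a fourth-moment inequality.* Let $Y\succeq0$ be nonzero, $Q=U'YU$ and $\bar Q=\mathbb EQ$. We claim that, for each $\gamma>0$,
$$\mathbb E\operatorname{tr}(KQKQ)\le\kappa\operatorname{tr}(K\bar QK\bar Q)+C\gamma(\operatorname{tr}Y)^2+C_\gamma\|Y\|_F^2.$$
Put $\tilde Q=\bar Q+\gamma(\operatorname{tr}Y)I$, and note that $\operatorname{tr}\bar Q=\operatorname{tr}Y$. Diagonalizing $\tilde Q^{1/2}K\tilde Q^{1/2}$, we can write $K=uu'-vv'$ with $u'\tilde Qv=0$ and $|u|,|v|\le C_\gamma$. Then
$$\operatorname{tr}(KQKQ)=(u'Qu)^2+(v'Qv)^2-2(u'Qv)^2.$$
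Drop the last term. After separating the two constant coordinates of $U$, B4 gives
$$\mathbb E(u'Qu)^2\le(1+\gamma)\kappa(u'\tilde Qu)^2+C_\gamma\|Y\|_F^2,$$
and the same holds for $v$. Since $(u'\tilde Qu)^2+(v'\tilde Qv)^2=\operatorname{tr}(K\tilde QK\tilde Q)$, the claim follows.

*Step 2: reduction to $2\times2$ matrices.* For $0\le t<1/\varrho_n(w)$, let $\Phi_t(Y)=\sum_jt^j\mathcal T_w^j(GYG)$, and put
$$F_t(\Theta)=\frac\kappa n\mathbb E\,U'\Phi_t(\Pi(\Theta))U.$$
The map $F_t$ is self-adjoint and positivity preserving. By B5, $F_0$ has a limit $F_*$. Suppose for the moment that $\Theta\mapsto KF_*(\Theta)K$ has spectral radius less than one.

Let $\Theta\succeq0$ have trace one, and put $Y=\Phi_t(\Pi(\Theta))$. Since $Y=G\{\Pi(\Theta)+t\mathcal S(Y)\}G$, (6.1) shows that $\|Y\|$ is bounded as long as $t$ and $F_t$ are. In that range, Step 1 gives
$$\partial_t\operatorname{tr}\Theta F_t(\Theta)=\frac\kappa{n^2}\mathbb E\operatorname{tr}(KQKQ)\le\operatorname{tr}\{KF_t(\Theta)KF_t(\Theta)\}+o(1).$$

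Define
$$\bar F_0(\Theta)=F_*(\Theta)+\gamma(\operatorname{tr}\Theta)I,\qquad \bar T(\Theta)=K\bar F_0(\Theta)K,\qquad \bar F_t=\bar F_0\{I-(1+\gamma)t\bar T\}^{-1}.$$
For small $\gamma$, the map $\bar F_t$ is bounded on $[0,1+\gamma]$. It satisfies $\bar F_t(\Theta)\succeq\gamma I$ and
$$\partial_t\operatorname{tr}\Theta\bar F_t(\Theta)=(1+\gamma)\operatorname{tr}\{K\bar F_t(\Theta)K\bar F_t(\Theta)\}.$$

For large $n$, the quadratic form $\operatorname{tr}\Theta(\bar F_t-F_t)(\Theta)$ is positive at $t=0$ for all our $\Theta$. Suppose that it first vanishes at some $t\le1+\gamma$ and some $\Theta$. Differentiating in positive semidefinite directions gives $F_t(\Theta)\preceq\bar F_t(\Theta)$. The function $Q\mapsto\operatorname{tr}(KQKQ)$ is increasing on positive semidefinite matrices. So the time derivative of the form is strictly positive at this point, which is impossible at a first zero.

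Thus $F_t$ is bounded for $t<\min\{1+\gamma,1/\varrho_n(w)\}$. On the other hand, $\mathcal T_w$ has a positive semidefinite eigenvector for the eigenvalue $\varrho_n(w)$, so $\operatorname{tr}F_t(I)\to\infty$ as $t\uparrow1/\varrho_n(w)$. Hence $\varrho_n(w)\le1/(1+\gamma)$.

*Step 3: the limiting map.* It remains to find $\Theta\succ0$ with $K^{-1}\Theta K^{-1}-F_*(\Theta)\succ0$. Let $\tilde K$ be near $K$, with diagonal entries $k_1,k_2$ and off-diagonal entry $-k_0$. Inversion in canonical coordinates gives
$$\frac\kappa n\mathbb EU'\Pi(\tilde K)^{-1}U-\tilde K^{-1}\to\begin{pmatrix}(h-1+a)/k_1&h/k_0\\h/k_0&(h-1+b)/k_2\end{pmatrix},\qquad h=h(k_1k_2/k_0^2).$$
The derivative of this limit at $K$, in the direction $\Theta$, is $K^{-1}\Theta K^{-1}-F_*(\Theta)$.

Put
$$m_0=\nu([0,1])\le b,\qquad m_1=\int\frac{1-y}{y-w}\nu(dy),\qquad D=1-m_0-m_1,\qquad N=1-m_0-wm_1.$$
Then
$$(1-w)h=N,\qquad(1-w)(h-1+m_0)=wD,\qquad(1-w)^2h'\le D-wm_1\le N. \tag{6.8}$$
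In particular, $h'>0$ implies $h>1-m_0\ge1-b$.

Since $\Lambda(w)>1$, there is $\lambda\in(0,1)$ such that
$$\alpha_1=\frac\lambda{h-1+a},\qquad\alpha_2=\frac\lambda{h-1+b},\qquad\beta=\frac1h$$
satisfy $wh'(\alpha_1+\alpha_2-2\beta)=1$. Let $\Theta$ have diagonal entries $\sqrt w\,\alpha_1$ and $\sqrt w\,\alpha_2$, and off-diagonal entry $-\beta$. The derivative above is then $(1-\lambda)w^{-1/2}I\succ0$. So we need only show that $w\alpha_1\alpha_2>\beta^2$.

If $\alpha_1\le\beta$, then (6.8) would give
$$1\le\frac{wh'(a-b)}{h(h-1+b)}\le\frac{(a-b)(D-wm_1)}{ND}<1.$$
The last inequality holds because $a-b<1-2m_0$ and
$$ND-(1-2m_0)(D-wm_1)=m_0(D-wm_1)+wm_1^2\ge0.$$
Hence $\alpha_2\ge\alpha_1>\beta$. Also, $h'\le h/(1-w)$ gives $\alpha_1+\alpha_2\ge\beta(1+w)/w$. Therefore $\alpha_1\alpha_2>\beta(\alpha_1+\alpha_2)-\beta^2\ge\beta^2/w$. ∎

### The proof of Theorem 3.3

We need two lemmas on normal matrices. Let $Z$ be an $l\times q$ standard normal matrix, with $l$ and $q$ of order $n$. Let $A$ and $D\succeq0$ be nonrandom and bounded. Put
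$$Y=A+n^{-1/2}ZD^{1/2},\qquad X=\begin{pmatrix}O&Y\\Y'&O\end{pmatrix},\qquad\mathcal R(W)=\frac1n\mathrm{diag}\{(\operatorname{tr}DW_{22})I,\ (\operatorname{tr}W_{11})D\}.$$

**Lemma 6.4.** *Let $s\in\mathbb C$ and an invertible matrix $M$ be bounded, and put $E=M^{-1}-\mathbb EX+sI+\mathcal R(M)$. Suppose that, for some $\epsilon\ge n^{-1/100}$ and some $W$ with $C^{-1}I\preceq W\preceq CI$,*
$$\mathcal R(M^*WM)\preceq(1-\epsilon)W,\qquad\mathcal R(MWM^*)\preceq(1-\epsilon)W,\qquad\|E\|=o(\epsilon^2).$$
*Then, with probability $1-O(n^{-10})$, the distance from $s$ to the spectrum of $X$ is at least $c_0\epsilon^2$. If $E=O$ and $\operatorname{Im}s\ge n^{-1/100}$, then also $|\operatorname{tr}(X-s)^{-1}-\operatorname{tr}M|\le\sqrt n$ with that probability.*

*Proof.* Write $X=\mathbb EX+\sum g_iA_i$ with independent standard normal $g_i$. Its free model is $X_{\rm free}=\mathbb EX+\mathsf L+\mathsf L^*$, where $\mathsf L=\sum A_i\otimes\ell_i$ and the $\ell_i$ are creation operators on the full Fock space.

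For our $X$, Theorems 2.1 and 2.8 of Bandeira, Boedihardjo and van Handel (2023) give two facts. First, with probability $1-O(n^{-10})$, the spectrum of $X$ lies within $Cn^{-1/4}(\log n)^{3/4}$ of that of $X_{\rm free}$. Second, $\mathbb E(X-s)^{-1}$ is within $Cn^{-1}(\operatorname{Im}s)^{-5}$ in norm of the vacuum expectation of $(X_{\rm free}-s)^{-1}$.

For every matrix $W$, we have $\mathsf L^*W\mathsf L=\mathcal R(W)+O(\|W\|/n)$. As in Lehner (1999), we factorize:
$$X_{\rm free}-s=(1+\mathsf L^*M)M^{-1}(1+M\mathsf L)-E+O(1/n).$$
By hypothesis, $\|W^{1/2}M\mathsf LW^{-1/2}\|^2\le1-\epsilon/2$, and the same holds with $M^*$. So the product has an inverse of norm $O(\epsilon^{-2})$, and the vacuum expectation of this inverse is $M$. Both assertions follow. For the second we also use Gaussian concentration, the trace having Lipschitz constant $O((\operatorname{Im}s)^{-2})$ in $Z$. ∎

Suppose that $A=O$ and that $D$ has eigenvalues $\sigma_j$. Put
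$$\lambda=\frac ln,\qquad T(\omega)=\frac1n\sum_j\frac{\sigma_j}{\omega-\sigma_j},\qquad J(\omega)=\frac1l\sum_j\frac{\sigma_j^2}{|\omega-\sigma_j|^2}.$$
If $s^2=\omega(\lambda+T(\omega))$ and $J(\omega)<1$, then
$$M=\mathrm{diag}\Big\{-\frac s{\lambda\omega}I,\ -\frac\omega s(\omega-D)^{-1}\Big\},\qquad W=\mathrm{diag}\Big\{\frac{\lambda(1+J)|\omega|^2}{2|s|^2}I,\ D\Big\} \tag{6.9}$$
give $E=O$ and satisfy the two inequalities with $\epsilon=(1-J)/2$. If $D$ is not bounded below and $1-J\ge c_0$, we add a small multiple of $I$ to the second block of $W$ and halve $\epsilon$.

Call $D$ *admissible* if its eigenvalues lie in a fixed compact subset of $(0,\infty)$ and $J(\sigma_j+\mathrm i\eta_0)\ge1+\eta_0$ for all $j$, with a fixed $\eta_0>0$.

**Lemma 6.5.** *Let $\lim l/q>1$. Let $D$ and $D'$ be diagonal with $\|D-D'\|_1\le C$, and let all matrices on the segment between them be admissible. Then the laws of the singular values of $ZD^{1/2}$ and $ZD'^{1/2}$ are mutually contiguous, uniformly over such pairs.*

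The proof uses the coupling of Bourgade, Erdős, Yau and Yin (2016), with a Nash-type argument in the spirit of Erdős and Yau (2015).

*Proof. Step 1: no singular value is isolated.* Let $D$ be admissible, and let $x_j$ be the singular values of $n^{-1/2}ZD^{1/2}$. They lie in a compact subset of $(0,\infty)$, except with exponentially small probability. We claim that, for a small constant $\eta_1$, with probability $1-O(n^{-8})$,
$$\frac1n\sum_j\frac1{(x_i-x_j)^2+\eta^2}\ge c_0\eta^{-1/2}\qquad(i\le q,\ n^{-1/200}\le\eta\le\eta_1). \tag{6.10}$$

For $s=x+\mathrm i\eta$, the equation $s^2=\omega(\lambda+T(\omega))$ has a solution with $\operatorname{Im}\omega>0$ (Silverstein (1995)). Its imaginary part reads $2x\eta=\lambda(1-J(\omega))\operatorname{Im}\omega$. Hence $J(\omega)<1$, and admissibility keeps $\omega$ away from the $\sigma_j$. It follows that $|\omega|$ is bounded above and below, and that $1-J(\omega)\ge c_0\eta$.

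Apply Lemma 6.4 with (6.9) on a grid of mesh $1/n$ in $(x,\eta)$. If some $x_i$ is within $\eta$ of $x$, then $(1-J(\omega))^2\le C\eta$, so $\operatorname{Im}\omega\ge c_0\sqrt\eta$. Since $n^{-1}\operatorname{tr}M=-(\lambda+q/n+2T(\omega))/s$, we get $n^{-1}\operatorname{Im}\operatorname{tr}M\ge c_0\sqrt\eta$. The second assertion of Lemma 6.4 gives (6.10), because the nonpositive eigenvalues of $X$ contribute only $O(\eta)$.

*Step 2: coupling.* Choose a small constant $t_0$ such that subtracting up to $3t_0I$ preserves admissibility, with $\eta_0/2$ in place of $\eta_0$. Divide the segment into $n$ equal parts. At each of its $n+1$ points $\tilde D$, start from the ordered singular values of $n^{-1/2}Z(\tilde D-3t_0I)^{1/2}$, using the same $Z$. Run
$$dx_i=\frac{d\beta_i}{\sqrt n}+\frac1{2n}\Big\{\sum_{j\ne i}\Big(\frac1{x_i-x_j}+\frac1{x_i+x_j}\Big)+\frac{l-q}{x_i}\Big\}dt$$
with the same Brownian motions $\beta_i$. This is the equation for the singular values of a Brownian matrix, and it has a strong solution without collisions (Bru (1989)). At time $t$, the solution has the law corresponding to $\tilde D-(3t_0-t)I$.

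Let $x$ and $y$ be neighbouring solutions, and put $v=x-y$. Restrict to the event $\|Z\|\le C\sqrt n$. By Mirsky's inequality, $\sum|v_i(0)|\le\epsilon_n:=C/n$. Subtracting the two equations gives
$$\dot v_i=-\frac1{2n}\Big\{\sum_{j\ne i}\Big(\frac{v_i-v_j}{(x_i-x_j)(y_i-y_j)}+\frac{v_i+v_j}{(x_i+x_j)(y_i+y_j)}\Big)+\frac{(l-q)v_i}{x_iy_i}\Big\}.$$
All denominators are positive, so $\sum|v_i|$ and $|v|^2$ do not increase. For $\eta$ as in (6.10), we have $(x_i-x_j)(y_i-y_j)\le2\{(x_i-x_j)^2+\eta^2\}$. Whenever (6.10) holds, therefore,
$$\frac d{dt}|v|^2\le-\frac1{2n}\sum_{i<j}\frac{(v_i-v_j)^2}{(x_i-x_j)^2+\eta^2}\le-c_0\eta^{-1/2}|v|^2+\frac{\epsilon_n^2}{n\eta^2}.$$

Thus $f=n\mathbb E|v|^2/\epsilon_n^2\le n$ satisfies $f'\le-c_0\eta^{-1/2}f+C\eta^{-2}$. Taking $\eta=n^{-1/200}$ gives $f(t_0)\le Cn^{3/400}$. After time $t_0$, take $\eta$ to be a large multiple of $f^{-2/3}$. Then $f'\le-c_0f^{4/3}$ as long as $f$ exceeds a constant. Hence $f(2t_0)\le C$.

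Summing over the $n$ neighbouring pairs, the two end solutions are at Euclidean distance $O_p(n^{-1/2})$ at time $2t_0$. Given the state $x$ at that time, the state at time $3t_0$ is distributed as the singular values of $\mathrm{diag}(x)+(t_0/n)^{1/2}Z^*$, with a new standard normal matrix $Z^*$. The two normal matrices have means at Mahalanobis distance $O_p(1)$. This proves mutual contiguity. ∎

We now prove the theorem. Condition on the $\xi_i$, which leaves $n'=(1+o_p(1))n/\kappa$ normal observations. An affine invariant estimator depends on them only through the column spaces of the two data matrices in $\mathbb R^{n'}$. In case 2, the first space is all of $\mathbb R^{n'}$ with probability tending to one, and the second has the same law under $P_n$ and $P_n'$. This proves case 2.

In case 1, the law of the pair of spaces is rotation invariant, so the uncentered sample canonical correlations are sufficient. We write $n$ for $n'$, so that $p/n\to a$ and $q/n\to b$. It suffices to prove that their two laws are mutually contiguous, and we may pass to subsequences.

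*Step 1: deleting variables.* Consider a set of variables that is independent of the rest and has the same law in both models. It may be deleted, because it can be regenerated once the remaining column spaces are known up to a rotation.

Put $t_i=\rho_i^2/(1-\rho_i^2)$ and $t_*=\theta/(1-\theta)$. For large $N$, cut $[0,N^{1/4}]$ into intervals of length $1/N$. Delete the $i$th canonical pair, $i<j_*$, if $t_i>N^{1/4}$ or if its interval contains fewer than $nN^{-3/2}$ of the $t$'s. Delete also $\lfloor n/N\rfloor$ uncorrelated components of $y$, so that now $a>b$.

As $N\to\infty$, the changes in $a$ and $b$, and the mass removed from $\nu$, tend to zero. The inequality $\Lambda_*<1$ persists for large $N$. Indeed, $(1-w)^2h'(w)$ is nonincreasing. If it is negative at some $w_1<\theta$, only $w\le w_1$ matters, and there $h$ and $h'$ change uniformly little. Otherwise $\int(y-\theta)^{-2}\nu(dy)<\infty$, and the same is true on all of $(0,\theta)$. In both cases the denominators in (3.1) stay away from zero, because $\nu([0,1])<b$.

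Fix such an $N$ and keep the same notation. Let $\tilde\nu$ be the image of $\nu$ under $y\mapsto y/(1-y)$. If a real $\omega$ is within $1/N$ of a retained interval, then
$$\int\frac{t^2}{(\omega-t)^2}\tilde\nu(dt)\ge\frac{t_*^2N^{1/2}}4>1. \tag{6.11}$$

*Step 2: representation.* Let $t_{j_*}$ be replaced by a value $\tau\in[0,t_{j_*}]$, and put $\Gamma=\mathrm{diag}(\sqrt{t_i})$. Regression of $y$ on $x$ shows that the numbers $(1-r_i^2)/r_i^2$ are the squared singular values of $n^{-1/2}ZH_\tau^{-1/2}$, with $l=n-p$ and
$$H_\tau=(A+n^{-1/2}Z_2)'(A+n^{-1/2}Z_2),\qquad A'A=\Omega_\tau=n^{-1}\Gamma Z_1'Z_1\Gamma.$$
Here $Z$, $Z_1:n\times q$ and $Z_2:p\times q$ are standard normal, and $Z$, $Z_2$ and $(A,Z_1)$ are independent.

Only one column of $A$ depends on $\tau$. So $H_\tau-H_{\tau'}$ has rank at most two and norm $O(|\sqrt\tau-\sqrt{\tau'}|)$. The spectrum of $H_\tau$ lies in a fixed compact subset of $(0,\infty)$. For the lower bound, compare the small ball probability $(C\epsilon)^p$ with the size $(C/\epsilon)^q$ of a net, using $a>b$. These statements hold with probability tending to one.

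The eigenvalue counting measures of $\Omega_\tau$ and $H_\tau$, divided by $n$, have limits $\mu_\Omega$ and $\mu_H$ that do not depend on $\tau$. Put
$$g_\Omega(z)=\int\frac{\mu_\Omega(dy)}{z-y},\qquad g(\zeta)=\int\frac{\mu_H(dy)}{\zeta-y},\qquad T(\omega)=\int\frac{t\,\tilde\nu(dt)}{\omega-t}.$$
By Silverstein (1995), for $\operatorname{Im}z>0$ there is an analytic $\omega(z)$ in the upper half-plane with
$$z=\omega(1+T(\omega)),\qquad zg_\Omega(z)-b=T(\omega). \tag{6.12}$$
By Dozier and Silverstein (2007), for $\operatorname{Im}\zeta>0$,
$$\frac g{1-g}=g_\Omega(z),\qquad z=\alpha_1\alpha_2,\qquad\alpha_1=\sqrt\zeta\,(1-g),\qquad\alpha_2=\alpha_1-\frac{a-b}{\sqrt\zeta}. \tag{6.13}$$

*Step 3: location of the eigenvalues of $H_\tau$.* For $u>0$, put
$$J_\infty(u)=\frac1{1-a}\int\frac{u^2}{(u-y)^2}\mu_H(dy)\in(0,\infty].$$
Suppose that $J_\infty(u)\le1$. We claim that $u$ has a neighbourhood, independent of $\tau$, that contains no eigenvalue of $H_\tau$ with probability tending to one.

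Let $\zeta=u+\mathrm i\eta$ and $I_k=\int y^k|z-y|^{-2}\mu_\Omega(dy)$. Equation (6.13) can be written as
$$\alpha_1=\sqrt\zeta-\alpha_1g_\Omega,\qquad \alpha_2=\sqrt\zeta-\alpha_2g_\Omega-(a-b)/\alpha_1.$$
So the positive numbers $v_i=\operatorname{Im}\alpha_i/\operatorname{Im}\sqrt\zeta$ satisfy
$$v_1=1+I_1v_1+|\alpha_1|^2I_0v_2,\qquad v_2=1+I_1v_2+\Big(|\alpha_2|^2I_0+\frac{a-b}{|\alpha_1|^2}\Big)v_1. \tag{6.14}$$
The coefficient matrix thus has Perron root less than one, which gives $I_1+|z|I_0<1$. Hence $|g_\Omega(z)|<1$. Since $\mu_\Omega$ has an atom at zero, also $|z|\ge b-\nu([0,1])>0$.

Let $\eta\downarrow0$. As $J_\infty(u)$ is finite, $g(\zeta)=g(u)+\mathrm i\eta g'(u)+o(\eta)$ with $g(u)$ real and $g'(u)<0$. So $\alpha_1$, $\alpha_2$ and $z$ have real limits, and $v_1$, $v_2$ have finite limits. The limit $z_0$ of $z$ is nonzero, and $1+g_\Omega=1/(1-g)$ has a positive limit. By Fatou's lemma, $\int(z_0-y)^{-2}\mu_\Omega(dy)<\infty$.

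Now use (6.12) at $z_0+\mathrm i\eta$. Its imaginary part is
$$\eta=\operatorname{Im}\omega\,\Big\{1-\int\frac{t^2\,\tilde\nu(dt)}{|\omega-t|^2}\Big\}.$$
Hence $|T(\omega)|^2\le\nu([0,1])<1$. It follows that $\omega=z/(1-b+zg_\Omega(z))=\omega_0+O(\eta)$ for some real $\omega_0\ne0$, and then that $\int t^2(\omega_0-t)^{-2}\tilde\nu(dt)<1$. By (6.11), $\omega_0$ is away from all retained intervals. Also $dz/d\omega>0$ at $\omega_0$. So $z_0$ is outside the support of $\mu_\Omega$, and (6.12) extends analytically to a neighbourhood of $z_0$.

Suppose that $0<\omega_0\le t_*$, and put $w=\omega/(1+\omega)$. Then $h(w)=(1+\omega)(1+T(\omega))$, and (6.12) and (6.13) become
$$z=wh,\qquad1+g_\Omega=\frac{h-1+b}z,\qquad\frac\zeta h=\frac{(h-1+a)(h-1+b)}{wh^2},\qquad h=1-a+\zeta(1-g).$$
At the limit point, the second identity gives $h>1-b$. The fourth gives
$$h-\zeta\frac{dh}{d\zeta}=(1-a)(1-J_\infty(u))\ge0.$$
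Moreover $dw/d\zeta>0$, by (6.13) and the negativity of $g'$ and $g_\Omega'$. So $\log(\zeta/h)$ has a nonnegative derivative in $w$. By the third identity, this says that $\Lambda(w)\ge1$ at a point of $(0,\theta]$ at which $h$ is analytic. This contradicts $\Lambda_*<1$.

Thus $\omega_0$ is bounded away from the spectrum of $\Gamma^2$, uniformly in $\tau$. If $z_0>0$, apply Lemma 6.4 with (6.9), taking $l=n$, $D=\Gamma^2$, $s=\sqrt{z_0}$ and $\omega=\omega_0$. It shows that $z_0$ is bounded away from the spectrum of $\Omega_\tau$. This is trivial if $z_0<0$.

Condition on $A$ and apply Lemma 6.4 again, with $D=I$, $s=\sqrt u$ and
$$M=\begin{pmatrix}-\alpha_1I&A\\A'&-\alpha_2I\end{pmatrix}^{-1},\qquad W=\mathrm{diag}(v_1I,v_2I),$$
using the limiting values of $\alpha_i$ and $v_i$. Then $M$ is bounded, (6.13) gives $E=o(1)$, and (6.14) gives the required inequalities with a constant $\epsilon$. This proves the claim.

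*Step 4: conclusion.* The set $\{J_\infty\le1\}$ is closed in $(0,\infty)$. By Step 3 and compactness, there is a compact subset of $\{J_\infty>1\}$, independent of $\tau$, that contains the spectrum of $H_\tau$ with probability tending to one.

For $D=H_\tau^{-1}$, the limit of $J(1/u+\mathrm i\eta)$ as $n\to\infty$ increases to $J_\infty(u)$ as $\eta\downarrow0$. By compactness, there is $\eta_0$ such that this limit, at $\eta=\eta_0$, exceeds $1+2\eta_0$ on a neighbourhood of that subset.

Take a sufficiently fine finite grid of values of $\tau$. With probability tending to one, the ordered eigenvalues of $H_\tau^{-1}$ at consecutive grid points satisfy the hypotheses of Lemma 6.5. Apply that lemma conditionally on the $H_\tau$, finitely many times. The laws at $\tau=0$ and $\tau=t_{j_*}$ are then mutually contiguous. ∎

### The proof of Theorem 3.4

In the normal model, the standardized sample covariance matrix has bounded condition number, because $c+d<1$ and $\rho_1<1$. Hence $r_1^2\le1-\epsilon$ with probability tending to one, for some $\epsilon>0$. Consistency forces $f_n(1-\epsilon)\ge\pi_n(1)-\pi_n(0)$ for large $n$.

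Now let $z=sz^\circ$ with $z^\circ\sim\mathrm N(0,I)$. Here $s$ is independent of $z^\circ$, and equals $\log n$ with probability $1/n$ and $1$ otherwise. Every moment of $s$ tends to one. So B2 holds, the kurtosis tends to $3$, and $j_*=0$.

With probability tending to $e^{-1}$, exactly one observation, say the $i$th, has $s=\log n$. Since $c\ge d>0$, its leverage tends to one in both data matrices. The centered $i$th coordinate vector is then within $o_p(1)$ of both centered column spaces, so $r_1\to1$. On this event $f_n(r_1^2)>\pi_n(1)-\pi_n(0)$, and $j=0$ is not selected. ∎
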